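\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\setlist{nosep}

\newcommand{\C}{\mathcal{C}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Convergence for a Signed Network Formation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Cisneros-Velarde and Bullo for their influence dynamics on complete signed networks. The theorem says that, when pairs of agents are selected at random, the network almost surely stops at a Nash equilibrium, and that this equilibrium has clustering balance if there are at most five agents. One chain of set inequalities replaces the case analysis of small networks. It shows that, in an equilibrium of any size, an agent who is a friend of two mutual enemies has at least five friends. As in the original proof, equilibrium means that all payoffs are nonnegative. This is the Nash condition for the payoff that ignores common enemies. The payoff formula printed in the original work breaks one tie differently, and we also prove the theorem for the best-response dynamics of that formula.
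\end{abstract}

\section{Introduction}

\subsection{Problem description}

A complete signed graph describes a group in which any two members are either friends or enemies. Balance theory, which goes back to \citet{Heider}, asks which sign patterns are free of tension. In the version due to \citet{Davis}, tension arises only when two enemies share a friend. The networks without tension are then those that split into friendly clusters with hostile relations between them. They are said to have \emph{clustering balance}.

\citet{CB} introduced a game to explain how such networks form. Its players are the pairs of agents. One randomly selected pair at a time revises its relationship by a rule called the \emph{influence dynamics}. Their main result, Theorem~4.2,\footnote{Statement and equation numbers of \citet{CB} refer to the arXiv version.} has two parts. First, the network almost surely reaches a Nash equilibrium in finite time. Second, the limit has clustering balance when the number $n$ of agents is at most five.

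Their proof of the first part classifies the states of a Markov chain, using a count of triads as a Lyapunov function. The combinatorial difficulty lies in the second part, which rests on their Theorem~3.2. There the case $n=4$ is settled by enumerating sign patterns, and the case $n=5$ is referred to a further analysis that is not written out. We know of no other proof in the literature.

\subsection{Statement of contribution}

Our contribution is a self-contained proof of both parts with no enumeration and no Markov chain theory. The new step is to write the equilibrium condition as a comparison between the intersection and the symmetric difference of two sets of friends. The triangle inequality then shows that, at equilibrium, a common friend of two enemies has at least five friends (Theorem~\ref{thm:static}). This holds for every $n$, and it settles $n=3,4,5$ at once. Convergence takes one further paragraph (Theorem~\ref{thm:main}). The proof is complete at the end of Section~\ref{sec:dynamic}.

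One point about the statement needs care. \citet{CB} explain their payoff as the number of balanced triads minus the number of unbalanced ones, with common enemies left out. Their convergence proof takes the equilibria to be the networks in which all payoffs are nonnegative. These two descriptions give the same equilibria, and we use them. Their displayed payoff formula, however, differs from the explanation in one tie. If Nash equilibrium is read literally from that formula, the theorem fails for the all-negative network. Subsection~\ref{sec:printed} identifies the discrepancy exactly and proves both parts of the theorem for the best-response dynamics of the displayed formula as well.

We now relate the argument to earlier work. The Lyapunov function and the six-agent example in Subsection~\ref{sec:sharp} are due to \citet{CB}. Our proof of convergence is a shortened form of theirs, arranged as the standard finite improvement argument for potential games \citep{MS}. Descent on a triad count, and its local minima, were studied earlier for structural balance by \citet{AKR} and \citet{MSK}. Their energy also penalizes triads with three negative edges, so its local minima differ from ours.

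The set-theoretic tool is familiar in correlation clustering. \citet[Fact~3.2]{CLMNPT} apply the triangle inequality to symmetric differences of closed positive neighborhoods. \citet{DMN} build a semi-metric from the same two cardinalities that we compare. Those works concern approximation algorithms, and we use none of their results. To our knowledge, the application to this game and the bound of five friends are new.

\section{Preliminary modeling}

Let $N=\{1,\dots,n\}$, with $n\geq 3$, be the set of agents, and let $E$ be the set of unordered pairs of agents. An \emph{appraisal network} $G_X$ assigns a sign $x_{ij}=x_{ji}\in\{-1,+1\}$ to each $\{i,j\}\in E$. Agents $i$ and $j$ are \emph{friends} if $x_{ij}=+1$ and \emph{enemies} otherwise. Among the agents other than $i$ and $j$, let $p_{ij}$ be the number who are friends of both, and let $q_{ij}$ be the number who are friends of exactly one. Neither number depends on $x_{ij}$.

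\begin{definition}[Cognitive dissonance function]
A triad, i.e., a set of three agents, is \emph{dissonant} if exactly one of its three edges is negative. Its \emph{center} is the agent on the two positive edges. We write $\C(G_X)$ for the number of dissonant triads.
\end{definition}

\begin{definition}[Clustering balance]
A network has \emph{clustering balance} if $N$ can be partitioned so that two agents are friends exactly when they lie in the same part.
\end{definition}

\begin{lemma}[\citealp{Davis}]\label{lem:davis}
A network has clustering balance if and only if it has no dissonant triad.
\end{lemma}

\begin{proof}
Both conditions say that the reflexive and symmetric relation ``equal or friends'' is transitive.
\end{proof}

\section{Game theoretical formulation and static analysis}

\begin{definition}[Signed network formation game]\label{def:game}
Each pair $\{i,j\}\in E$ is a player. It chooses the sign $x_{ij}$ and receives the payoff
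\begin{equation}\label{eq:payoff}
u_{ij}=x_{ij}\,(p_{ij}-q_{ij}).
\end{equation}
A \emph{Nash equilibrium network} is one in which no pair can strictly increase its payoff by reversing its sign.
\end{definition}

Reversing $x_{ij}$ turns $u_{ij}$ into $-u_{ij}$. Hence the Nash equilibrium networks are those with $u_{ij}\geq 0$ for all pairs.

\begin{theorem}[Dissonance at equilibrium]\label{thm:static}
In a Nash equilibrium network, the center of every dissonant triad has at least five friends. In particular, for $n\leq 5$, every Nash equilibrium network has clustering balance.
\end{theorem}

\begin{proof}
Let $F_i$ consist of $i$ and the friends of $i$, and let $\sd$ denote symmetric difference. The agents $i$ and $j$ both lie in $F_i\cap F_j$ if they are friends, and both lie in $F_i\sd F_j$ if they are enemies. The other members of these two sets are counted by $p_{ij}$ and $q_{ij}$, respectively. So the condition $u_{ij}\geq 0$ reads
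\begin{align}
|F_i\sd F_j|+2&\leq |F_i\cap F_j| &&\text{for friends,}\label{eq:friends}\\
|F_i\cap F_j|+2&\leq |F_i\sd F_j| &&\text{for enemies.}\label{eq:enemies}
\end{align}
If $j$ is a friend of two enemies $i$ and $k$, then
\begin{align*}
|F_i\cap F_k|+6
&\leq |F_i\sd F_k|+4 &&\text{by \eqref{eq:enemies}}\\
&\leq |F_i\sd F_j|+|F_j\sd F_k|+4 &&\text{by the triangle inequality}\\
&\leq |F_i\cap F_j|+|F_j\cap F_k| &&\text{by \eqref{eq:friends}, twice}\\
&\leq |F_j|+|F_i\cap F_k| &&\text{by inclusion--exclusion in $F_j$.}
\end{align*}
Thus $|F_j|\geq 6$. This is impossible for $n\leq 5$, and Lemma~\ref{lem:davis} gives the second claim.
\end{proof}

\section{Dynamic analysis}\label{sec:dynamic}

\begin{definition}[Influence dynamics]\label{def:dyn}
At each time $t\in\{0,1,\dots\}$, one pair is drawn, independently of the past, from a fixed distribution that gives positive probability to every pair. The selected pair $\{i,j\}$ sets
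\[
x_{ij}(t+1)=
\begin{cases}
\sign\big(p_{ij}(t)-q_{ij}(t)\big), &\text{if } p_{ij}(t)\neq q_{ij}(t),\\
x_{ij}(t), &\text{otherwise.}
\end{cases}
\]
All other signs stay the same.
\end{definition}

This is the rule of \citet[Definition~4.1]{CB}, who write $p_{ij}-q_{ij}$ as the sum of $x_{ik}x_{kj}$ over the agents $k\neq i,j$ who are friends of at least one of $i$ and $j$. The selected pair reverses its sign exactly when $u_{ij}<0$, so the rule is the best response for the payoff~\eqref{eq:payoff}.

\begin{theorem}[Convergence of the influence dynamics]\label{thm:main}
For every $n\geq 3$ and every initial network $G_X(0)$, with probability one the influence dynamics reaches a Nash equilibrium network, in the sense of Definition~\ref{def:game}, in finite time and stays there. If $n\leq 5$, this network has clustering balance.
\end{theorem}

\begin{proof}
The pair $\{i,j\}$ lies in $q_{ij}$ dissonant triads when $x_{ij}=+1$, and in $p_{ij}$ of them when $x_{ij}=-1$. So reversing $x_{ij}$ adds exactly $u_{ij}$ to $\C$. Every reversal made by the dynamics therefore lowers the nonnegative integer $\C$, and the network is constant from some finite time on. With probability one, every pair is selected infinitely often, and hence after that time. Since no pair then reverses its sign, the final network has $u_{ij}\geq 0$ for all pairs. For $n\leq 5$, apply Theorem~\ref{thm:static}.
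\end{proof}

\section{Additional discussion and results}

\subsection{Sharpness}\label{sec:sharp}

Every network with clustering balance is a Nash equilibrium network, because friends have $q_{ij}=0$ and enemies have $p_{ij}=0$. The converse fails for every $n\geq 6$, as the six-agent example of \citet{CB} shows.

Take two sets $A$ and $B$ of four agents each, with $|A\cap B|=2$, and put the remaining agents, if any, in a set $D$. Let two agents be friends exactly when one of $A$, $B$, $D$ contains both. A pair inside $A$ or inside $B$ has $p_{ij}\geq 2\geq q_{ij}$. A pair with one agent in $A\setminus B$ and the other in $B\setminus A$ has $p_{ij}=q_{ij}=2$. A pair inside $D$ has $q_{ij}=0$. Every other pair consists of enemies with $p_{ij}=0$.

This network is therefore an equilibrium. Each agent in $A\cap B$ is the center of a dissonant triad and has exactly five friends. So the number five cannot be increased in Theorem~\ref{thm:static} or in Theorem~\ref{thm:main}. Together with Theorem~\ref{thm:static}, these observations also recover all of Theorem~3.2 of \citet{CB}.

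\subsection{Convergence time and larger networks}

\begin{corollary}[Two refinements]
Consider the influence dynamics with any $n\geq 3$.
\begin{enumerate}[label=(\roman*)]
\item If every pair has selection probability at least $\varepsilon>0$, then the first time $T$ at which the network is a Nash equilibrium network satisfies $\mathbb{E}[T]\leq \C(G_X(0))/\varepsilon$.
\item If each connected component of the graph of positive edges of $G_X(0)$ has at most five agents, then with probability one the final network has clustering balance.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) There are at most $\C(G_X(0))$ reversals. Given $T>t$, one occurs at step $t$ with probability at least $\varepsilon$. Summing over $t\geq 0$ gives $\varepsilon\,\mathbb{E}[T]\leq \C(G_X(0))$.

(ii) Two enemies become friends only if they have a common friend, so components never merge. Hence no agent ever has five friends, and Theorem~\ref{thm:static} rules out dissonant triads in the final network.
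\end{proof}

\subsection{Connection to the printed payoff}\label{sec:printed}

Equation~(2) of \citet{CB} displays the payoff
\[
\tilde u_{ij}=\Delta^b_{ij}-\Delta^u_{ij}-\lambda_{ij}\,x_{ij}\,1_{\{\Delta^u_{ij}>0\}}.
\]
Here $\Delta^b_{ij}$ and $\Delta^u_{ij}$ count the triads through $\{i,j\}$ whose sign product is positive and negative, respectively, and $\lambda_{ij}=n-2-p_{ij}-q_{ij}$ counts the common enemies of $i$ and $j$. The pair $(\Delta^b_{ij},\Delta^u_{ij})$ equals $(p_{ij}+\lambda_{ij},\,q_{ij})$ if $x_{ij}=+1$, and $(q_{ij},\,p_{ij}+\lambda_{ij})$ if $x_{ij}=-1$. Substituting gives
\begin{equation}\label{eq:compare}
\tilde u_{ij}=u_{ij}+\lambda_{ij}\,1_{\{x_{ij}=+1\text{ and }q_{ij}=0\}}.
\end{equation}

\begin{lemma}[Comparison of the payoffs]\label{lem:compare}
In any network and for any pair $\{i,j\}$:
\begin{enumerate}[label=(\roman*)]
\item $\tilde u_{ij}\geq 0$ if and only if $u_{ij}\geq 0$;
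\item reversing $x_{ij}$ strictly increases $\tilde u_{ij}$ if and only if either $u_{ij}<0$, or neither $i$ nor $j$ has any friend.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:compare}, the payoffs can differ only when $x_{ij}=+1$ and $q_{ij}=0$. Both are then nonnegative, which proves (i).

For (ii), the payoffs agree for both actions if $q_{ij}>0$, and both strictly favor $+1$ if $q_{ij}=0<p_{ij}$. If $p_{ij}=q_{ij}=0$, then $u_{ij}=0$ for both actions, while $\tilde u_{ij}$ equals $n-2$ for $+1$ and $0$ for $-1$. So the only additional profitable reversals occur when $x_{ij}=-1$ and $p_{ij}=q_{ij}=0$, i.e., when both agents are friendless.
\end{proof}

By (i), the equilibria of Definition~\ref{def:game} are exactly the networks with $\tilde u_{ij}\geq 0$ for all pairs. This is the set in Lemma~3.1 of \citet{CB}, to which their proof establishes convergence. Thus Theorem~\ref{thm:main} gives their conclusion in full.

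By (ii), such a network admits no profitable deviation for $\tilde u$ if and only if it has at most one friendless agent. The all-negative network fails this test, yet the influence dynamics never leaves it. So the theorem would be false if the influence dynamics were paired with the literal Nash condition for $\tilde u$. It holds again once the players follow the best response for $\tilde u$.

\begin{corollary}[Convergence for the printed payoff]
Let pairs be selected as in Definition~\ref{def:dyn}, and let the selected pair reverse its sign exactly when this strictly increases $\tilde u_{ij}$. From any initial network, with probability one the process stops in finite time at a Nash equilibrium of the game with payoffs $\tilde u$. If $n\leq 5$, this equilibrium has clustering balance.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:compare}(ii), each reversal either lowers $\C$, or has $u_{ij}=0$ and creates a positive edge while leaving $\C$ unchanged. There are at most $\C(G_X(0))$ reversals of the first kind, and at most $|E|$ consecutive reversals of the second kind. So the network is eventually constant. With probability one, every pair is selected afterwards, and hence no pair has a profitable deviation. In particular, $u_{ij}\geq 0$ for all pairs, and Theorem~\ref{thm:static} applies.
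\end{proof}

\section{Conclusion}

The convergence theorem follows from two facts. Each reversal in the influence dynamics lowers the number of dissonant triads, and at equilibrium the center of a dissonant triad needs five friends. The second fact comes from one chain of set inequalities, which also explains why the threshold is six agents. Our argument does not address the conjecture of \citet{CB} that, from a random initial network, the probability of reaching clustering balance tends to one as $n$ grows.

\end{document}
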